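\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\id}{Id}

\title{ADMM for monotone operators with fluctuating metrics:\\ convergence analysis and sharp thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

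\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Bo\c t and Csetnek proved that their variable metric ADMM for monotone inclusions converges weakly when the metrics decrease. We extend this theorem, for the same algorithm and the same problems, to metrics which fluctuate around a decreasing trend. The fluctuations need not be square summable, and need not even tend to zero. Around a constant trend, periodic or random fluctuations with zero mean and size $k^{-p}$ are allowed for every $p>1/4$. So are arbitrary bounded changes of the metrics at iterations whose gaps are nondecreasing and have summable reciprocals. The proofs rest on an estimate for the second differences of the iterates. In the second part of the paper we construct divergent examples which show that these thresholds are exact.

\medskip
\noindent\textbf{Key words.} monotone operators, ADMM algorithm, primal-dual algorithm, variable metric, averaging, random preconditioner

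\section{Introduction and preliminaries}\label{sec1}

Many models in imaging and learning lead to a convex optimization problem
\begin{equation}\label{opt}
\inf_{x\in\cH}\{f(x)+g(Lx)+h(x)\},
\end{equation}
in which $L:\cH\to\cG$ is a continuous linear operator between real Hilbert spaces, $f$ and $g$ are proper, convex and lower semicontinuous, and $h$ is convex with a Lipschitz continuous gradient. Its optimality system is an instance of the inclusion $0\in Ax+L^*B(Lx)+Cx$, with $A,B$ maximally monotone and $C$ cocoercive.

Bo\c t and Csetnek \cite{bc} introduced an ADMM scheme for this inclusion which uses two sequences of metrics, $(M_1^k)$ and $(M_2^k)$. It contains the proximal ADMM algorithms of \cite{st,bbc} and primal-dual algorithms from \cite{cp,condat,vu}. Their main convergence result \cite[Theorem 7]{bc} gives weak convergence to a primal-dual solution under either of two positivity assumptions, provided that both sequences of metrics decrease.

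The standard relaxation of such a hypothesis allows the metrics to increase by summable amounts, as in the quasi-Fej\'er theory of Combettes and V\~u \cite{cv}. Summability conditions on the changes of the parameters also underlie the results of He, Liao, Han and Yang \cite{hlhy} and of Lorenz and Tran-Dinh \cite{lt} on ADMM. The same is true of the work on semidefinite metrics by Lorenz, Marquardt and Naldi \cite{lmn} and by Li, Rockafellar and Sun \cite{lrs}, and of the treatment of random step sizes in \cite{cdest}. Other approaches add a projection step to the algorithm \cite{bui} or assume that the iterates are bounded \cite{online}. For a step size which oscillates like $\tau+(-1)^kk^{-p}$, summability means $p>1$. One may also regard the oscillation as a relative error. For the proximal point algorithm, Han and He \cite{hh} allow square summable relative errors, which would correspond to $p>1/2$.

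Our aim is to show that the algorithm of \cite{bc} tolerates much larger fluctuations, and to determine how large they may be. Theorem \ref{th-main} contains \cite[Theorem 7]{bc}, and Theorem \ref{th-random} is its counterpart for random metrics. When $M^k=(M_1^k,M_2^k)$ fluctuates around a constant $N$, they yield the following conditions.
\begin{itemize}
\item \emph{Oscillating metrics.} If $\|M^k-N\|\le\delta_k$ and $\|\sum_{j<k}(M^j-N)\|\le\rho_k$, with $(\delta_k)$ as in Definition \ref{def-scale}, then $\sum_k\delta_k^2\rho_k^2<+\infty$ suffices. For the step size above our condition is $p>1/4$.
\item \emph{Random metrics.} If $M^k$ is an unbiased estimate of $N$ with variance at most $\sigma_k^2$, then $\sum_k\sigma_k^4<+\infty$ suffices.
\item \emph{Metrics without a limit.} If $M^k=N$ except at iterations $k_1<k_2<\cdots$ with nondecreasing gaps, then $\sum_i(k_{i+1}-k_i)^{-1}<+\infty$ suffices.
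\end{itemize}
In Section \ref{sec3} we prove that each condition is also necessary for convergence on the whole class of metrics it describes, for nonincreasing bounds with $\delta_k\le\rho_k\le1$ and $\sigma_k\le1$. For instance, the metrics may be changed freely whenever $k$ is a cube, but not whenever $k$ is a square.

Several ingredients are borrowed. The Fej\'er-type inequality \eqref{level1} and the treatment of weak cluster points come from \cite{bc,cv}. For fixed metrics, comparing two consecutive iterations is the classical way to show that the step lengths decrease \cite{bl,hy}. Summation by parts is a standard averaging device \cite{kc}, and hypothesis \eqref{hypA} has the form of an average dwell-time condition \cite{hm}. The new ingredient is Lemma \ref{lem-second}: a fluctuation affects the growth of the step lengths only through its \emph{square}, and the same inequality controls the second differences of the iterates. This makes averaging possible although $A$ and $B$ have no smoothness.

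We use the terminology of \cite{bauschke}. An operator $C:\cH\to\cH$ is $\eta$-cocoercive, for $\eta>0$, if $\la Cx-Cx',x-x'\ra\ge\eta\|Cx-Cx'\|^2$ for all $x,x'$. Young's inequality then gives
\begin{equation}\label{coco}
\la Cx-Cx',x-x'+u\ra\ge-\frac1{4\eta}\|u\|^2\qquad\forall x,x',u\in\cH.
\end{equation}
Maximal monotonicity is preserved by adding an everywhere defined, monotone and Lipschitz continuous operator. The graph of a maximally monotone operator is sequentially closed in the weak$\times$strong topology.

We write $\cS_+(\cH)$ for the set of continuous, self-adjoint, positive semidefinite linear operators on $\cH$, and $\|x\|_U^2=\la x,Ux\ra$ for $U\in\cS_+(\cH)$. The relation $U\succcurlyeq U'$ means $U-U'\in\cS_+(\cH)$, and $\cP_\alpha(\cH)=\{U:U\succcurlyeq\alpha\id\}$. Every decreasing sequence in $\cS_+(\cH)$ converges pointwise in norm. A tuple of operators is identified with the corresponding block diagonal operator.

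\section{The ADMM paradigm with fluctuating metrics}\label{sec2}

This section describes the admissible metrics and contains the two convergence theorems.

\subsection{Problem formulation, algorithm and particular cases}

\begin{problem}\label{prob}
Let $\cH,\cG$ be real Hilbert spaces, $A:\cH\rightrightarrows\cH$ and $B:\cG\rightrightarrows\cG$ maximally monotone, $C:\cH\to\cH$ $\eta$-cocoercive with $\eta>0$, and $L:\cH\to\cG$ linear and continuous. We seek a primal-dual solution, that is, a pair $(x,v)$ with
\[
-L^*v\in Ax+Cx\quad\text{and}\quad v\in B(Lx).
\]
We assume throughout that such a pair exists.
\end{problem}

The following is \cite[Algorithm 3]{bc}, with the lower bounds on the metrics used in \cite[Theorem 7]{bc}.

\begin{algorithm}\label{alg}
Let $c>0$ and let $M^k=(M_1^k,M_2^k)$, $k\ge0$, satisfy
\begin{equation}\label{standing}
M_1^k-\tfrac1{2\eta}\id\in\cS_+(\cH),\qquad M_2^k\in\cS_+(\cG),\qquad\sup_{k\ge0}\|M^k\|<+\infty.
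\end{equation}
Starting from $(x^0,z^0,y^0)\in\cH\times\cG\times\cG$, set for $k\ge0$
\begin{align}
x^{k+1}&=\big(cL^*L+M_1^k+A\big)^{-1}\big[cL^*(z^k-c^{-1}y^k)+M_1^kx^k-Cx^k\big],\label{alg-x}\\
z^{k+1}&=\big(\id+c^{-1}M_2^k+c^{-1}B\big)^{-1}\big[Lx^{k+1}+c^{-1}y^k+c^{-1}M_2^kz^k\big],\label{alg-z}\\
y^{k+1}&=y^k+c(Lx^{k+1}-z^{k+1}).\label{alg-y}
\end{align}
\end{algorithm}

We impose the remaining hypotheses of \cite{bc} only on an auxiliary sequence, which does not enter the algorithm.

\begin{definition}\label{def-trend}
A sequence $N^k=(N_1^k,N_2^k)$ with $N_1^k-\frac1{2\eta}\id\in\cS_+(\cH)$ and $N_2^k\in\cS_+(\cG)$ is a \emph{trend} if
\[
N^k+\xi_k\id\succcurlyeq N^{k+1}\quad\forall k\ge0
\]
for a summable sequence $\xi_k\ge0$, and if one of the following holds for some $\alpha>0$:
\begin{itemize}
\item[(I)] $N_1^k-\frac1{2\eta}\id\in\cP_\alpha(\cH)$ for all $k\ge0$;
\item[(II)] $N_1^k-\frac1{2\eta}\id+L^*L\in\cP_\alpha(\cH)$ and $N_2^k\in\cP_\alpha(\cG)$ for all $k\ge0$.
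\end{itemize}
The operators $E^k:=M^k-N^k$ are called the \emph{fluctuations}.
\end{definition}

\begin{definition}\label{def-scale}
A \emph{scale} is a nonincreasing sequence $(\delta_k)_{k\ge0}$ in $(0,1]$ with $\sup_k(\delta_{k+1}^{-2}-\delta_k^{-2})<+\infty$.
\end{definition}

For example, $\delta_k=(k+1)^{-p}$ is a scale for $0\le p\le1/2$. Every scale satisfies $\delta_k=O(\delta_{k+1})$ and $\delta_k^{-2}=O(k+1)$.

\begin{remark}\label{rem-trend}
(i) Under the hypotheses of \cite[Theorem 7]{bc}, the sequence $(M^k)$ is itself a trend, with $\xi_k=0$.

(ii) Every trend is bounded. In finite dimensions it also satisfies
\begin{equation}\label{bv}
\sum_{k\ge0}\|N^{k+1}-N^k\|<+\infty,
\end{equation}
because the positive semidefinite operators $N^k+\xi_k\id-N^{k+1}$ have summable traces.

(iii) The choice $M_1^k=\tau_k^{-1}\id-cL^*L$, $M_2^k=0$ gives the primal-dual method of \cite{condat,vu} with primal step sizes $\tau_k$; see \cite[Remark 5]{bc}. If $\tau^{-1}-c\|L\|^2>\frac1{2\eta}$, then $(\tau^{-1}\id-cL^*L,0)$ is a constant trend of type (I).
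\end{remark}

\subsection{Convergence analysis}

Fix a trend $(N^k)$. We work in $\cK=\cH\times\cG\times\cG$, write $u=(u_x,u_z,u_y)$ for its elements, and extend operators on $\cH\times\cG$ by zero to $\cK$. Let
\[
S=\{(x,Lx,v):(x,v)\text{ is a primal-dual solution}\}
\]
and fix $w^*\in S$. For the iterates of Algorithm \ref{alg} put
\[
w^k=(x^k,z^k,y^k),\quad d^k=w^{k+1}-w^k,\quad s^k=d^k-d^{k-1},\quad r_k=\|d^k\|,\quad q_k=\|s^k\|.
\]
The letter $K$ denotes positive constants which may change from line to line. Unless stated otherwise, they depend only on the problem, $c$, $w^0$, $w^*$, the trend and an upper bound for $\sup_k\|M^k\|$. The operators
\[
W^k=(M_1^k,M_2^k+c\id,c^{-1}\id),\qquad V^k=(N_1^k,N_2^k+c\id,c^{-1}\id)
\]
lie between $K^{-1}\id$ and $K\id$, and $W^k=V^k+E^k$. Define $\Gamma(u)=2\la u_z,u_y\ra-\frac1{2\eta}\|u_x\|^2$ and
\begin{equation}\label{Phi}
\Phi_k(u)=\|u\|_{V^k}^2+\Gamma(u)=\|u_x\|^2_{N_1^k-\frac1{2\eta}\id}+\|u_z\|^2_{N_2^k}+\frac1c\|cu_z+u_y\|^2.
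\end{equation}
The same identity for $W^k$ shows that $\Gamma(u)\ge-\|u\|^2_{W^k}$. Finally, set
\[
\varphi_k=\Phi_k(d^k),\qquad\psi_k=\Phi_{k-1}(s^k),\qquad e_k=\la E^kd^k,w^{k+1}-w^*\ra,
\]
\[
X_k=\Big(1+\|w^k-w^*\|_{V^k}^2+\sum_{j<k}\varphi_j\Big)^{1/2}.
\]

\begin{lemma}\label{lem-basic}
The following estimates hold:
\begin{align}
2\la W^kd^k,w^{k+1}-w^*\ra+\Gamma(d^k)&\le0&&(k\ge0),\label{level1}\\
2\la W^kd^k-W^{k-1}d^{k-1},d^k\ra+\Gamma(s^k)&\le0&&(k\ge1),\label{level2}\\
r_0\le K,\qquad r_k+q_k&\le Kr_{k-1}&&(k\ge1),\label{crude}\\
q_k^2&\le K(\psi_{k-1}+\psi_k+\psi_{k+1})&&(k\ge2),\label{coerc}\\
\|w^{k+1}-w^*\|^2+\sum_{j=0}^kr_j^2&\le KX_k^2&&(k\ge0),\label{Xcontrols}\\
X_{k+1}^2&\le(1+K\xi_k)X_k^2-2e_k&&(k\ge0).\label{energy}
\end{align}
\end{lemma}

\begin{proof}
Define
\[
T(x,z,y)=(Ax+L^*y)\times(Bz-y)\times\{z-Lx\},\qquad\widetilde C(x,z,y)=(Cx,0,0).
\]
The operator $T$ is the sum of $(A,B,0)$ and a continuous skew operator. Hence $T$ and $T+\widetilde C$ are maximally monotone, and $S$ is the set of zeros of $T+\widetilde C$. With $Q^ku=(M_1^ku_x+cL^*u_z,\,M_2^ku_z,\,c^{-1}u_y)$, the relations \eqref{alg-x}--\eqref{alg-y} read
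\begin{equation}\label{incl}
-Q^kd^k-\widetilde Cw^k\in Tw^{k+1}.
\end{equation}
Compare \eqref{incl} first with $-\widetilde Cw^*\in Tw^*$, and then with \eqref{incl} for the index $k-1$. The monotonicity of $T$ and \eqref{coco} give
\[
\la Q^kd^k,w^{k+1}-w^*\ra\le\frac1{4\eta}\|d_x^k\|^2,\qquad
\la Q^kd^k-Q^{k-1}d^{k-1},d^k\ra\le\frac1{4\eta}\|s_x^k\|^2.
\]
We have $\la Q^ku,u'\ra=\la W^ku,u'\ra+c\la u_z,Lu_x'-u_z'\ra$ for all $u,u'\in\cK$. By \eqref{alg-y}, the vector $c(Lu_x'-u_z')$ equals $d_y^k$ for $u'=w^{k+1}-w^*$, and equals $s_y^k$ for $u'=d^k$, $k\ge1$. This proves \eqref{level1} and \eqref{level2}.

Since $\Gamma\ge-\|\cdot\|^2_{W^k}$, these two inequalities imply $\|w^1-w^*\|_{W^0}\le\|w^0-w^*\|_{W^0}$ and
\[
\|d^k\|^2_{W^k}\le\|d^{k-1}\|^2_{W^k}+2\la(W^{k-1}-W^k)d^{k-1},d^k\ra.
\]
Thus $r_0\le K$ and $r_k^2\le K(r_{k-1}^2+r_{k-1}r_k)$, which gives \eqref{crude}.

Next, suppose that $u^{k-1},u^k,u^{k+1}\in\cK$ satisfy
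\begin{equation}\label{link}
c(Lu_x^j-u_z^j)=u_y^j-u_y^{j-1}\qquad(j=k,k+1).
\end{equation}
We claim that $\|u^k\|^2\le K(\Phi(u^{k-1})+\Phi(u^k)+\Phi(u^{k+1}))$, where each $\Phi$ stands for any one of the forms \eqref{Phi}. In case (I), $\Phi(u^j)$ controls $\|u_x^j\|^2$ and $\|cu_z^j+u_y^j\|^2$. The claim then follows from
\[
u_y^k=(cu_z^{k+1}+u_y^{k+1})-cLu_x^{k+1}.
\]
In case (II), $\Phi(u^j)$ controls $\|u_z^j\|^2$ and $\|u_y^j\|^2$. Relation \eqref{link} for $j=k$ then controls $\|Lu_x^k\|^2$, and $\alpha\|u_x^k\|^2\le\Phi(u^k)+\|Lu_x^k\|^2$. The claim is proved.

Relation \eqref{link} holds for $u^j=d^j$ when $j\ge1$, and hence for $u^j=s^j$ when $j\ge2$. We obtain \eqref{coerc}, as well as $r_j^2\le K(\varphi_{j-1}+\varphi_j+\varphi_{j+1})$ for $j\ge1$. Sum the latter over $1\le j\le k-2$ and use \eqref{crude} for $r_0$, $r_{k-1}$ and $r_k$. This gives $\sum_{j\le k}r_j^2\le KX_k^2$, and \eqref{Xcontrols} follows because $\|w^{k+1}-w^*\|\le\|w^k-w^*\|+r_k$.

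Finally, inserting $W^k=V^k+E^k$ in \eqref{level1} yields
\[
\|w^{k+1}-w^*\|^2_{V^k}+\varphi_k\le\|w^k-w^*\|^2_{V^k}-2e_k.
\]
Together with $V^k+\xi_k\id\succcurlyeq V^{k+1}$ and \eqref{Xcontrols}, this proves \eqref{energy}.
\end{proof}

The next lemma is the usual Opial argument in a variable metric setting; compare \cite{cv,bc}.

\begin{lemma}\label{lem-opial}
If $(X_k)$ has a finite limit for every $w^*$ in a dense subset of $S$, then $\sum_kr_k^2<+\infty$ and $(w^k)$ converges weakly to a point of $S$.
\end{lemma}

\begin{proof}
By \eqref{Xcontrols}, $(w^k)$ is bounded and $\sum_kr_k^2<+\infty$. Also $\sum_k\varphi_k<+\infty$, so $\|w^k-w^*\|_{V^k}$ converges for all $w^*$ in the dense subset. As $(V^k)$ is bounded, this extends to all $w^*\in S$. By \eqref{incl}, the set $(T+\widetilde C)w^{k+1}$ contains $-Q^kd^k+\widetilde Cw^{k+1}-\widetilde Cw^k$, which tends strongly to $0$. Hence all weak sequential cluster points of $(w^k)$ belong to $S$.

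The sequence $V^k+(\sum_{j\ge k}\xi_j)\id$ decreases, so $V^k$ converges pointwise to some $V\succcurlyeq K^{-1}\id$. If $w',w''$ are two weak sequential cluster points, then
\[
\|w^k-w''\|^2_{V^k}-\|w^k-w'\|^2_{V^k}=\la2w^k-w'-w'',V^k(w'-w'')\ra
\]
converges. Along the two corresponding subsequences its limits are $\|w'-w''\|_V^2$ and $-\|w'-w''\|_V^2$. Therefore $w'=w''$.
\end{proof}

We come to the key estimate. For $k\ge1$ put
\[
a_k=\|E^k\|^2+\|E^{k-1}\|^2+\|N^k-N^{k-1}\|.
\]

\begin{lemma}\label{lem-second}
There are numbers $P_k$, $k\ge1$, such that $K^{-1}r_k^2\le P_k\le Kr_{k-1}^2$ and
\begin{equation}\label{second}
P_k+\tfrac12\psi_k\le P_{k-1}+Ka_kr_{k-1}^2\qquad\forall k\ge2.
\end{equation}
\end{lemma}

\begin{proof}
Let $\hat p_k=\|d^k\|^2_{V^k}+2\la E^kd^k,d^k\ra$. We insert in \eqref{level2} the identities
\begin{align*}
W^kd^k-W^{k-1}d^{k-1}&=V^{k-1}s^k+(V^k-V^{k-1})d^k+E^kd^k-E^{k-1}d^{k-1},\\
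2\la V^{k-1}s^k,d^k\ra&=\|d^k\|^2_{V^{k-1}}-\|d^{k-1}\|^2_{V^{k-1}}+\|s^k\|^2_{V^{k-1}}
\end{align*}
and obtain
\begin{equation}\label{phat}
\hat p_k-\hat p_{k-1}+\psi_k\le\la(V^{k-1}-V^k)d^k,d^k\ra+2\la E^{k-1}d^{k-1},s^k\ra.
\end{equation}
Since $E^k$ need not be small, $\hat p_k$ may be negative. We therefore complete the square:
\[
p_k:=\|W^kd^k\|^2_{(V^k)^{-1}}=\hat p_k+\|E^kd^k\|^2_{(V^k)^{-1}}.
\]
Then $K^{-1}r_k^2\le p_k\le Kr_k^2$ and $0\le p_k-\hat p_k\le K\|E^k\|^2r_k^2$. By \eqref{phat}, \eqref{crude}, \eqref{coerc} and Young's inequality, for every $\lambda\in(0,1]$ and $k\ge2$,
\begin{align*}
p_k-p_{k-1}+\psi_k&\le Ka_kr_{k-1}^2+2\sqrt{a_k}\,r_{k-1}q_k\\
&\le K\lambda^{-1}a_kr_{k-1}^2+\lambda(\psi_{k-1}+\psi_k+\psi_{k+1}).
\end{align*}
By \eqref{crude} we have $\psi_{k+1}\le Kq_{k+1}^2\le Kp_k$. Fix $\lambda\le1/6$ so small that $\lambda\psi_{k+1}\le p_k/2$ for all $k$, and set
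\[
P_k=p_k+\lambda\psi_k-\lambda\psi_{k+1}.
\]
Then $p_k/2\le P_k\le Kr_{k-1}^2$, and the preceding estimate becomes $P_k-P_{k-1}+(1-3\lambda)\psi_k\le K\lambda^{-1}a_kr_{k-1}^2$.
\end{proof}

We can now state the main result. Its first hypothesis says that the fluctuations have size $O(\delta_k)$ in the mean square sense. Its second hypothesis restricts their partial sums instead of the fluctuations themselves, up to a remainder $G^k$ whose large values are truncated.

\begin{theorem}\label{th-main}
In the setting of Problem \ref{prob}, let $(x^k,z^k,y^k)_{k\ge0}$ be generated by Algorithm \ref{alg}. Assume that
\[
M^k=N^k+G^k+F^{k+1}-F^k\qquad\forall k\ge0,
\]
where $(N^k)$ is a trend and $F^k,G^k$ are continuous linear operators on $\cH\times\cG$. Assume further that there are a scale $(\delta_k)$ and a constant $K_0$ such that
\begin{equation}\label{hypA}
\sum_{k=m}^n\Big(\|N^{k+1}-N^k\|+\|G^k\|^2+\|F^{k+1}-F^k\|^2\Big)\le K_0\Big(1+\sum_{k=m}^n\delta_k^2\Big)\quad\forall n\ge m\ge0
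\end{equation}
and
\begin{equation}\label{hypB}
\sum_{k\ge0}\Big(\delta_k^2\|F^k\|^2+\min\{\|G^k\|,\delta_k\}^2\Big)<+\infty.
\end{equation}
Then $(x^k,z^k,y^k)$ converges weakly to $(x,Lx,v)$ for some primal-dual solution $(x,v)$. Moreover, $\sum_k\|w^{k+1}-w^k\|^2<+\infty$ and $\|w^{k+1}-w^k\|=o(\delta_k)$.
\end{theorem}

\begin{proof}
Fix $w^*\in S$. In this proof the constants may also depend on $K_0$ and on the scale.

\emph{Step 1: a weighted estimate.} Put $b_k=a_k+\|G^k\|^2$. By \eqref{hypA} and $\delta_k\le1$, there is $K_1$ such that $\sum_{k=m}^nb_k\le K_1(1+\sum_{k=m}^n\delta_k^2)$ for $1\le m\le n$. By Lemma \ref{lem-second}, there is $K_2$ such that
\begin{equation}\label{growth}
P_k+\tfrac12\psi_k+b_kP_{k-1}\le\exp(K_2b_k)P_{k-1}\qquad\forall k\ge2.
\end{equation}
Define, with the empty sum equal to zero,
\[
\ell_k=\sup_{n\ge k}\sum_{j=k+1}^n(b_j-K_1\delta_j^2)\in[0,K_1],\qquad t_k=\delta_k^{-2}\exp(K_2\ell_k).
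\]
Then $\ell_k+b_k\le\ell_{k-1}+K_1\delta_k^2$. Since $(\delta_k)$ is a scale, it follows that
\[
t_k\exp(K_2b_k)\le\exp(K_2\ell_{k-1})\,\delta_k^{-2}\exp(K_1K_2\delta_k^2)\le\exp(K_2\ell_{k-1})(\delta_k^{-2}+K)\le t_{k-1}+K.
\]
Multiplying \eqref{growth} by $t_k$ therefore gives
\begin{equation}\label{tele}
t_k\big(P_k+\tfrac12\psi_k+b_kP_{k-1}\big)\le t_{k-1}P_{k-1}+Kr_{k-2}^2\qquad\forall k\ge2.
\end{equation}
We sum this inequality from $k=2$ up to any index not exceeding $n+1$. By \eqref{Xcontrols},
\[
\max_{2\le k\le n+1}\frac{P_k}{\delta_k^2}+\sum_{k=2}^{n+1}\frac{\psi_k+b_kP_{k-1}}{\delta_k^2}\le KX_n^2.
\]
Now use \eqref{coerc}, the bounds $\delta_{k+1}\le\delta_k\le K\delta_{k+1}$, and $\|G^k\|^2r_k^2\le Kb_kP_{k-1}$. We obtain for $n\ge3$
\begin{equation}\label{weighted}
\max_{3\le k\le n}\frac{r_k^2}{\delta_k^2}+\sum_{k=3}^n\frac{q_k^2+\|G^k\|^2r_k^2}{\delta_k^2}\le KX_n^2.
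\end{equation}

\emph{Step 2: the accumulated effect of the fluctuations.} Let $R_n=\max_{k\le n}X_k$, and let $\varepsilon_m$ be the square root of the sum over $k\ge m$ of the series \eqref{hypB}. We show that
\begin{equation}\label{errors}
\Big|\sum_{k=m}^ne_k\Big|\le K\varepsilon_mR_n^2\qquad\forall n\ge m\ge3.
\end{equation}
Write $u^k=w^{k+1}-w^*$. By \eqref{Xcontrols}, $\|u^k\|\le KR_n$ for $k\le n$. We have
\[
\|G^k\|r_k\le\min\{\|G^k\|,\delta_k\}\big(r_k+\delta_k^{-1}\|G^k\|r_k\big).
\]
The Cauchy--Schwarz inequality, \eqref{Xcontrols} and \eqref{weighted} thus give $\sum_{k=m}^n|\la G^kd^k,u^k\ra|\le K\varepsilon_mR_n^2$.

For the other part of $E^k$ we sum by parts, using $u^k-u^{k-1}=d^k$:
\begin{align*}
\sum_{k=m}^n\la(F^{k+1}-F^k)d^k,u^k\ra={}&\la F^{n+1}d^n,u^n\ra-\la F^md^m,u^m\ra\\
&-\sum_{k=m+1}^n\Big(\la F^ks^k,u^k\ra+\la F^kd^{k-1},d^k\ra\Big).
\end{align*}
By \eqref{weighted}, $r_k\le K\delta_kR_n\le K\delta_{k+1}R_n$ for $m\le k\le n$. Hence both boundary terms have modulus at most $K\varepsilon_mR_n^2$. Moreover,
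\begin{align*}
\sum_{k=m+1}^n\|F^k\|q_k\|u^k\|&\le KR_n\,\varepsilon_m\Big(\sum_{k=3}^n\delta_k^{-2}q_k^2\Big)^{1/2}\le K\varepsilon_mR_n^2,\\
\sum_{k=m+1}^n\|F^k\|r_{k-1}r_k&\le KR_n\sum_{k=m+1}^n\delta_k\|F^k\|r_{k-1}\le K\varepsilon_mR_n^2.
\end{align*}
This proves \eqref{errors}.

\emph{Step 3: conclusion.} From \eqref{energy} and \eqref{errors} we get
\begin{equation}\label{closing}
X_{n+1}^2\le X_m^2+K\Big(\varepsilon_m+\sum_{k\ge m}\xi_k\Big)R_n^2\qquad\forall n\ge m\ge3.
\end{equation}
Choose $m$ such that the coefficient of $R_n^2$ is at most $1/2$. Induction on $n$ gives $R_n^2\le2R_m^2$ for all $n\ge m$, so $(X_k)$ is bounded. In \eqref{closing} we now take the upper limit in $n$ and then the lower limit in $m$. It follows that $(X_k)$ converges. As $w^*\in S$ was arbitrary, Lemma \ref{lem-opial} gives weak convergence and $\sum_kr_k^2<+\infty$.

By \eqref{tele}, the sequence $(t_kP_k)$ then converges. Its limit is $0$, because $t_k=O(k)$ and $\sum_kP_k<+\infty$. Hence $r_k=o(\delta_k)$.
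\end{proof}

\begin{remark}\label{rem-cases}
(i) Taking $F^k=G^k=0$ and $\delta_k=1$, we recover \cite[Theorem 7]{bc}. The constant scale also admits square summable fluctuations, in the spirit of \cite{hh}. Scales tending to zero give the following cases, in which we assume that the trend satisfies \eqref{bv}.

(ii) \emph{Oscillating metrics.} Let $\|E^k\|=O(\delta_k)$, and take $G^k=0$ and $F^k=F^0+\sum_{j<k}E^j$ with any $F^0$. Then \eqref{hypA} holds, and \eqref{hypB} becomes $\sum_k\delta_k^2\|F^k\|^2<+\infty$.

In particular, let $E^k=\delta_kD^k$, where $\delta_k\to0$ and $(D^k)$ has bounded partial sums, for example because it is periodic with zero mean. By Abel summation we may take $F^k=-\sum_{j\ge k}E^j$, which is $O(\delta_k)$. Thus $\sum_k\delta_k^4<+\infty$ suffices.

In Remark \ref{rem-trend}(iii) this covers the step sizes
\[
\tau_k^{-1}=\tau^{-1}+\epsilon(-1)^k(k+1)^{-p},\qquad\tfrac14<p\le\tfrac12,\quad0<\epsilon\le\tau^{-1}-c\|L\|^2-\tfrac1{2\eta}.
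\]
These metrics are not a square summable perturbation of any trend. Indeed, for a trend the numbers $\la N^ku,u\ra$ have summable increments, whereas the increments of $\tau_k^{-1}$ are not square summable.

(iii) \emph{Moving averages.} If $\|E^k\|=O(\delta_k)$, a decomposition is always given by
\[
F^0=0,\qquad F^{k+1}=(1-\delta_k)F^k+E^k,\qquad G^k=\delta_kF^k.
\]
By induction $(F^k)$ is bounded, so \eqref{hypA} holds, and \eqref{hypB} reduces to $\sum_k\|G^k\|^2<+\infty$. It is therefore enough that the exponential moving averages of the fluctuations, over about $1/\delta_k$ iterations, be square summable.

(iv) \emph{Metrics without a limit.} Let $E^k=0$ outside a set $\{k_1<k_2<\cdots\}$ whose gaps $m_i=k_{i+1}-k_i$ are nondecreasing and satisfy $\sum_i1/m_i<+\infty$. At the iterations $k_i$ we require only \eqref{standing}. Put $m_0=1$, $\delta_k=1$ for $k\le k_1$ and $\delta_{k_i}^{-2}=m_{i-1}$, and interpolate $\delta_k^{-2}$ affinely. This is a scale with $\sum_{k_i\le k<k_{i+1}}\delta_k^2\ge1$ and $\sum_i\delta_{k_i}^2<+\infty$. Hence \eqref{hypA} and \eqref{hypB} hold with $F^k=0$ and $G^k=E^k$.

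(v) Assumptions (I) and (II) enter through Lemma \ref{lem-basic}, and $M_1^k$ is uniformly positive by \eqref{standing}. We make no claim about the degenerate metrics which \cite[Theorem 9]{bc} admits when $C=0$.
\end{remark}

Our second convergence theorem concerns random metrics. Let $\cH,\cG$ be separable and let $(\cF_k)_{k\ge0}$ be a filtration on a probability space. Measurability and conditional expectations of a random operator $M$ are understood through the scalars $\la Mu,u'\ra$. We use the Robbins--Siegmund theorem \cite{rs} in the following form. Let $Z_k,Y_k\ge0$ be adapted and integrable, let $\zeta_k\ge0$ be summable constants, and suppose that $\EE[Z_{k+1}\mid\cF_k]\le(1+\zeta_k)Z_k+Y_k$ and $\sum_kY_k<+\infty$ almost surely. Then $(Z_k)$ has almost surely a finite limit.

\begin{theorem}\label{th-random}
In the setting of Problem \ref{prob} with separable spaces, run Algorithm \ref{alg} from a deterministic point. Let $M^k$ be $\cF_{k+1}$-measurable and satisfy \eqref{standing} with a deterministic bound. Assume that
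\[
\EE[M^k\mid\cF_k]=N^k,\qquad\EE\big[\|M^k-N^k\|^2\mid\cF_k\big]\le\sigma_k^2\qquad\forall k\ge0,
\]
for a deterministic trend $(N^k)$ and constants $\sigma_k$ with
\[
\sum_{k\ge0}\big(\sigma_k^4+\|N^{k+1}-N^k\|^2\big)<+\infty.
\]
Then, almost surely, $(x^k,z^k,y^k)$ converges weakly to a point of $S$.
\end{theorem}

\begin{proof}
Fix $w^*\in S$. The steps \eqref{alg-x} and \eqref{alg-z} are limits of contractive forward-backward iterations with a deterministic step size, so they preserve measurability. Hence $w^k$, $d^{k-1}$ and $X_k$ are $\cF_k$-measurable. Lemmas \ref{lem-basic} and \ref{lem-second} hold pathwise with deterministic constants. In particular, each of these random variables is bounded, by \eqref{crude}. Below we set $0/0=0$. This is harmless, because by \eqref{crude} all steps after a zero step vanish.

Since $P_k+\psi_k\le Kr_{k-1}^2$ and $r_{k-1}^2\le KP_{k-1}$, taking square roots in \eqref{second} gives
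\[
\sqrt{P_k}+\frac{\psi_k}{Kr_{k-1}}\le\sqrt{P_k+\tfrac12\psi_k}\le\sqrt{P_{k-1}}+Ka_kr_{k-1}\qquad\forall k\ge2.
\]
By \eqref{crude} and \eqref{coerc} we also have, for $k\ge3$,
\[
2\|E^k\|q_k\le a_kr_{k-2}+\frac{q_k^2}{r_{k-2}}\le a_kr_{k-2}+K\sum_{j=k-1}^{k+1}\frac{\psi_j}{r_{j-1}}.
\]
Summing both estimates yields
\[
\sum_{k=3}^n\|E^k\|q_k\le K+K\sum_{k=2}^{n+1}a_kr_{k-2}.
\]
The variable $r_{k-2}$ is $\cF_{k-1}$-measurable, and
\[
\EE[a_k\mid\cF_{k-1}]\le\bar a_k:=\sigma_k^2+\sigma_{k-1}^2+\|N^k-N^{k-1}\|,
\]
where $(\bar a_k)$ is square summable. Take expectations, split the last sum at an index $m$, and apply the Cauchy--Schwarz inequality and \eqref{Xcontrols}. With a constant $K'_m$ independent of $n$, we obtain
\begin{equation}\label{Sigma}
\Sigma_n:=\sum_{k=3}^n\EE\big[\|E^k\|q_k\big]\le K'_m+K\Big(\sum_{k\ge m}\bar a_k^2\Big)^{1/2}\EE X_n.
\end{equation}

On the other hand, \eqref{energy} implies
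\[
X_{k+1}\le X_k+\frac{X_{k+1}^2-X_k^2}{2X_k}\le(1+K\xi_k)X_k-\frac{e_k}{X_k}.
\]
For $k\ge1$ we decompose
\[
e_k=\la E^kd^{k-1},w^k+d^{k-1}-w^*\ra+\la E^kd^{k-1},s^k\ra+\la E^ks^k,w^{k+1}-w^*\ra.
\]
The first term has zero conditional expectation given $\cF_k$, since both vectors in it are bounded and $\cF_k$-measurable. By \eqref{Xcontrols}, the other two terms have modulus at most $K\|E^k\|q_kX_k$. Therefore
\begin{equation}\label{super}
\EE[X_{k+1}\mid\cF_k]\le(1+K\xi_k)X_k+K\,\EE\big[\|E^k\|q_k\mid\cF_k\big].
\end{equation}
It follows that $\EE X_n\le K(1+\Sigma_n)$. Inserting this in \eqref{Sigma} with $m$ large shows that $\sup_n\Sigma_n<+\infty$. The Robbins--Siegmund theorem now applies to \eqref{super}, so $(X_k)$ has almost surely a finite limit. This holds simultaneously for all $w^*$ in a countable dense subset of $S$, and Lemma \ref{lem-opial} completes the proof.
\end{proof}

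\begin{remark}
In finite dimensions, let $M^k$ be the average of $n_k$ fresh independent samples of a bounded random metric which satisfies \eqref{standing} and whose mean is a constant trend. Then $\sigma_k^2=O(1/n_k)$, and Theorem \ref{th-random} requires only $\sum_kn_k^{-2}<+\infty$. Sample sizes of order $k^{1/2+\epsilon}$, $\epsilon>0$, are therefore enough.
\end{remark}

\section{Sharpness of the conditions on the metrics}\label{sec3}

All examples in this section are linear and infinite dimensional, and they share the following setting. We regard $\cH=\C\times\ell^2(\C^2)$ as a real Hilbert space, with elements $x=(t,(u_j,v_j)_{j\ge0})$. We take $\cG=\R$, $L=0$, $B=0$, $C=0$, $\eta=2$, $c=1$ and $M_2^k=0$. The operator $A$ vanishes on the coordinate $t$ and multiplies the other coordinates by uniformly bounded imaginary numbers. It is continuous and skew, hence maximally monotone, and $(0,0)$ is a primal-dual solution.

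The constant $N=(\id,0)$ is a trend of type (I). The metrics $M_1^k=\id+E^k$ satisfy \eqref{standing} whenever $E^k$ is self-adjoint with $\|E^k\|\le3/4$. With $\Delta x^k=x^{k+1}-x^k$, step \eqref{alg-x} becomes
\begin{equation}\label{model}
(\id+E^k)\Delta x^k=-Ax^{k+1}.
\end{equation}

For $a,b\in\C$, let $H_j(a,b)$ act on the coordinates $(t,u_j,v_j)$ by
\[
(t,u_j,v_j)\mapsto(\bar bv_j,\ \bar av_j,\ au_j+bt)
\]
and vanish on the others. This operator is self-adjoint, depends $\R$-linearly on $(a,b)$, and has norm $(|a|^2+|b|^2)^{1/2}$. We use it only during the time window $I_j=\{2^j,\dots,2^{j+1}-1\}$. It converts the slow rotation of $u_j$, by way of $v_j$, into a drift of $t$ along the solution set. We shall also use that, for every nonnegative $(\gamma_j)\notin\ell^2$, there is $(u_j^0)\in\ell^2$ with $\sum_j\gamma_j|u_j^0|=+\infty$.

We first treat oscillating metrics. Here $v_j$ is tuned to resonate with the oscillation.

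\begin{theorem}\label{th-sharp1}
Let $(\delta_k)$ be a scale and let $(\rho_k)$ be nonincreasing with $\delta_k\le\rho_k\le1$. The following statements are equivalent:
\begin{itemize}
\item[(i)] $\sum_{k\ge0}\delta_k^2\rho_k^2<+\infty$;
\item[(ii)] for every instance of Problem \ref{prob} and every constant trend $N$, every sequence generated by Algorithm \ref{alg} with
\begin{equation}\label{class}
\|M^k-N\|\le\delta_k,\qquad\Big\|\sum_{l<k}(M^l-N)\Big\|\le\rho_k\qquad\forall k\ge0
\end{equation}
converges weakly.
\end{itemize}
If (i) fails, then $(x^k)$ can be unbounded.
\end{theorem}

\begin{proof}
Remark \ref{rem-cases}(ii) shows that (i) implies (ii). Assume that (i) fails. Below, $\kappa_1$, $\kappa_2$ and $\kappa$ are positive constants which depend only on the scale.

\emph{Step 1: the operator and the metrics.} Let $n=2^j$. Since $\delta_k^{-2}=O(k+1)$, we have $\kappa_1n^{-1/2}\le\delta_{2n}/\rho_{2n}\le1$. For all sufficiently large $j$, say $j\ge j_0$, we can thus choose integer multiples $\theta=\theta_j$ and $\omega=\omega_j$ of $2\pi/n$ with
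\[
\frac1{2\sqrt n}\le\theta\le\frac1{\sqrt n},\qquad\frac{\delta_{2n}}{2\rho_{2n}}\le\omega\le\frac{\delta_{2n}}{\rho_{2n}}.
\]
Let $A$ multiply $u_j$ by $i\tan\theta$ and $v_j$ by $-i\tan\omega$ for $j\ge j_0$, and let it vanish on the other coordinates. Let $\gamma_*\in(0,1/48]$ be a constant to be fixed later, and let $\beta=\beta_j$ be the largest number with
\[
\beta\le\frac{\delta_{2n}}9\qquad\text{and}\qquad\gamma_j:=\frac{\beta^2\sqrt n}{\omega}\le\gamma_*.
\]
Then $\gamma_j\ge\min\{\gamma_*,\sqrt n\,\delta_{2n}\rho_{2n}/81\}$, so $(\gamma_j)\notin\ell^2$ by Cauchy's condensation test. Set $E^k=0$ for $k<2^{j_0}$, and
\[
E^k=\beta H_j(a_k,b_k),\qquad a_k=e^{ik(\omega+\theta)},\qquad b_k=e^{ik\omega}\qquad(k\in I_j,\ j\ge j_0).
\]
Both $(a_k)$ and $(b_k)$ have sum zero over $I_j$, and their partial sums within $I_j$ have modulus at most $\pi/\omega$. As $\sqrt2\beta\le\min\{\delta_{2n},3/4\}$ and $\sqrt2\pi\beta/\omega\le\rho_{2n}$, conditions \eqref{standing} and \eqref{class} hold.

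\emph{Step 2: the dynamics in one window.} For $0<|\vartheta|\le1$, consider the scalar recursion $\Delta g^k+f^k=i\tan\vartheta\,g^{k+1}$, where $f^k=0$ for $k<n$. It is equivalent to $g^{k+1}=\lambda_\vartheta(g^k-f^k)$, where
\[
\lambda_\vartheta=\cos\vartheta\,e^{i\vartheta},\qquad1-\lambda_\vartheta=-i\sin\vartheta\,e^{i\vartheta}.
\]
Hence, for $k\in I_j$,
\[
\Delta g^k=(\lambda_\vartheta-1)\lambda_\vartheta^kg^0+(\cR_\vartheta f)^k,\qquad
(\cR_\vartheta f)^k:=-\lambda_\vartheta f^k+(1-\lambda_\vartheta)\sum_{l=n}^{k-1}\lambda_\vartheta^{k-l}f^l.
\]
For the maximum norm on $I_j$ we have $\|\cR_\vartheta\|\le1+\cot(|\vartheta|/2)\le3/|\vartheta|$.

Take $v_j^0=0$ and omit the index $j$ from $u_j$ and $v_j$. Put $U^k=(\lambda_{-\theta}-1)\lambda_{-\theta}^ku^0$. With products of sequences taken termwise, \eqref{model} gives on $I_j$
\[
\Delta t=-\beta\bar b\,\Delta v,\qquad\Delta u=U+\beta\cR_{-\theta}(\bar a\,\Delta v),\qquad\Delta v=\beta\cR_\omega(a\,\Delta u+b\,\Delta t).
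\]
With $Y=\cR_\omega(aU)$, it follows that
\[
\Delta v=\beta Y+\beta^2\cR_\omega\big(a\,\cR_{-\theta}(\bar a\,\Delta v)-\Delta v\big).
\]
The operator acting on $\Delta v$ on the right has norm at most $12\beta^2/(\omega\theta)\le24\gamma_j\le1/2$. Thus $\|\Delta v-\beta Y\|_\infty\le48\gamma_j\beta\|Y\|_\infty$. Since $\|Y\|_\infty\le3|u^0|/(\omega\sqrt n)$, we conclude that
\begin{equation}\label{remainder}
\Big|t^{2n}-t^n+\beta^2\sum_{k\in I_j}\bar b_kY^k\Big|\le144\gamma_j^2|u^0|.
\end{equation}

\emph{Step 3: the drift.} We have $a_kU^k=\zeta\sin\theta\cos^k\theta\,e^{ik\omega}$, where $\zeta$ does not depend on $k$ and $|\zeta|=|u^0|$. Therefore
\[
\bar b_kY^k=-\zeta e^{i\omega}\sin\theta\Big(\cos\omega\cos^k\theta+i\sin\omega\sum_{l=n}^{k-1}\cos^{k-l}\omega\,\cos^l\theta\Big).
\]
The imaginary parts of the brackets are nonnegative, and $\cos^l\theta\ge e^{-2n\theta^2}\ge e^{-2}$ for $l\le2n$. For each of the $n/2$ indices $k\in I_j$ with $k\ge3n/2$, the bound $n\omega^2\ge\kappa_1^2/4$ gives
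\[
\sum_{l=n}^{k-1}\cos^{k-l}\omega\ge\cos\omega\,\frac{1-\cos^{n/2}\omega}{1-\cos\omega}\ge\frac{2\cos1}{\omega^2}\big(1-e^{-n\omega^2/4}\big)\ge\frac{\kappa_2}{\omega^2}.
\]
Consequently,
\[
\beta^2\Big|\sum_{k\in I_j}\bar b_kY^k\Big|\ge\beta^2|u^0|\sin\theta\,\sin\omega\,\frac{\kappa_2n}{2e^2\omega^2}\ge\kappa\gamma_j|u^0|.
\]
Now fix $\gamma_*=\min\{1/48,\kappa/288\}$. By \eqref{remainder},
\[
\big|t^{2^{j+1}}-t^{2^j}\big|\ge\frac\kappa2\gamma_j|u_j^0|\qquad\forall j\ge j_0.
\]
This increment of $t$ depends only on $u_j^0$, and does so $\C$-linearly. Choose $(u_j^0)\in\ell^2$ with $\sum_j\gamma_j|u_j^0|=+\infty$, and with arguments which make all these increments real and nonnegative. Starting from $t^0=0$, we get $t^{2^j}\to+\infty$.
\end{proof}

For $\delta_k=(k+1)^{-p}$ and $\rho_k=(k+1)^{-p'}$ with $0\le p'\le p\le1/2$, the exact condition is thus $p+p'>1/2$. The other two thresholds follow from a single construction.

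\begin{lemma}\label{lem-signs}
Let $\sigma_k\in[0,1]$ be such that the numbers $\gamma_j=2^{-j/2}\sum_{k\in I_j}\sigma_k^2$ are not square summable. Then there are $A$ as above, a starting point, and self-adjoint operators $D^k$ with $\|D^k\|\le\sigma_k/\sqrt2$ having the following property. For every choice of signs $\epsilon_k\in\{-1,1\}$, the iterates \eqref{model} with $E^k=\epsilon_kD^k$ satisfy $\|x^k\|\to+\infty$.
\end{lemma}

\begin{proof}
Let $A$ multiply $u_j$ by $-i2^{-j/2}$ and vanish on $t$ and on all $v_j$. Take $t^0=0$, $v_j^0=0$, and $(u_j^0)\in\ell^2$ with $\sum_j\gamma_j|u_j^0|=+\infty$. Put $\beta_k=\sigma_k/2$, $D^0=0$, and $D^k=\beta_kH_j(a_k,1)$ for $k\in I_j$, where the numbers $a_k$ of modulus one are chosen below. For $k\in I_j$, equation \eqref{model} gives
\begin{align*}
\Delta t^k+\epsilon_k\beta_k\Delta v_j^k&=0,\\
\Delta u_j^k+\epsilon_k\beta_k\bar a_k\Delta v_j^k&=i2^{-j/2}u_j^{k+1},\\
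\Delta v_j^k+\epsilon_k\beta_k(a_k\Delta u_j^k+\Delta t^k)&=0.
\end{align*}
Let $\mu_k=\beta_k^2/(1-\beta_k^2)\in[\sigma_k^2/4,1/3]$. Eliminating $\Delta v_j^k$, we find
\[
\Delta t^k=\mu_ka_k\Delta u_j^k,\qquad(1-\mu_k)\Delta u_j^k=i2^{-j/2}u_j^{k+1}.
\]
For $k\notin I_j$, the second relation holds with $0$ in place of $\mu_k$. Thus $(u_j^k)_k$ depends neither on the signs nor on $(a_k)$, and we may choose $a_k$ such that $a_k\Delta u_j^k=|\Delta u_j^k|$.

Furthermore, $|u_j^k|^2\le(1+\frac942^{-j})|u_j^{k+1}|^2$ for all $k$. Hence, for $k\in I_j$,
\[
\Delta t^k=\mu_k|\Delta u_j^k|\ge\tfrac14\sigma_k^2\,2^{-j/2}|u_j^{k+1}|\ge\tfrac14e^{-9/4}\sigma_k^2\,2^{-j/2}|u_j^0|.
\]
Summing over $k$ and $j$ shows that $t^k\to+\infty$.
\end{proof}

\begin{theorem}\label{th-sharp2}
In both statements below, convergence is required for all instances of Problem \ref{prob} with separable spaces, all constant trends $N$ and all starting points.
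\begin{itemize}
\item[(i)] Let $(\sigma_k)$ be nonincreasing in $[0,1]$. Algorithm \ref{alg} converges weakly almost surely for all uniformly bounded random metrics with $\EE[M^k\mid\cF_k]=N$ and $\EE[\|M^k-N\|^2\mid\cF_k]\le\sigma_k^2$, adapted as in Theorem \ref{th-random}, if and only if $\sum_k\sigma_k^4<+\infty$.
\item[(ii)] Let $1\le k_1<k_2<\cdots$ have nondecreasing gaps $m_i=k_{i+1}-k_i$. Algorithm \ref{alg} converges weakly for all metrics with $M^k=N$ outside $\{k_1,k_2,\dots\}$ if and only if $\sum_i1/m_i<+\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem \ref{th-random} and Remark \ref{rem-cases}(iv), respectively. We prove necessity.

(i) In Lemma \ref{lem-signs} we have $\gamma_j^2\ge2^j\sigma_{2^{j+1}}^4$. If $\sum_k\sigma_k^4=+\infty$, then $(\gamma_j)\notin\ell^2$ by the condensation test. Choosing independent symmetric signs in the lemma gives admissible random metrics for which every realization diverges.

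(ii) Let $(\sigma_k)$ be the indicator sequence of $\{k_1,k_2,\dots\}$. If the algorithm always converges, then $(\gamma_j)\in\ell^2$ by Lemma \ref{lem-signs}. Let $\nu_j$ be the number of indices $i$ with $k_i<2^{j+1}$. By Young's convolution inequality, the sequence
\[
2^{-j/2}\nu_j=\sum_{l\le j}2^{-(j-l)/2}\gamma_l
\]
is square summable. If $j$ is large and $k_i\in I_j$, then $i\le\nu_j$ and $i\,m_i\ge k_{i+1}-k_1\ge2^{j-1}$. Therefore $\sum_{i:\,k_i\in I_j}1/m_i\le2^{1-j}\nu_j^2$ for large $j$, and $\sum_i1/m_i<+\infty$.
\end{proof}

\begin{remark}
Theorems \ref{th-sharp1} and \ref{th-sharp2} concern classes of metrics defined by bounds. They do not say that every individual sequence outside the scope of Section \ref{sec2} fails on some problem. We also leave open whether the thresholds change when the dimension is fixed and finite.
\end{remark}

\end{document}
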